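\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\CV}{\ensuremath{\mathrm{CV@R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ttl}[1]{\textbf{\textup{(#1)}}}

\begin{document}
\title{Noisy Linear Convergence without Drift Conditions and Optimal Rates\\ for Sequential CV@R Learning under Polyak-\L ojasiewicz Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalogerias (2020) proved noisy linear convergence of stochastic gradient descent (SGD) for Conditional Value-at-Risk (\CV) learning under a set-restricted Polyak-\L ojasiewicz inequality. That theorem requires a smooth variational objective and a threshold iterate that drifts upward at every step. We remove both requirements. If the threshold is occasionally reset to an empirical quantile, SGD converges linearly to a tunable accuracy from every starting point, for possibly nonconvex losses and without density assumptions. When the loss gradients have $k\in[2,\infty]$ moments, stepsize halving gives excess \CV{} of order $T^{-(1-1/k)}$ from $T$ examples. We prove that this rate is minimax optimal, including its dependence on the level $\alpha$. For Lipschitz losses it is $1/(\alpha T)$. We also prove global convergence without resets. In that case the best worst-case rate attainable with constant stepsizes on bounded Lipschitz losses is exactly $T^{-2/3}$.
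\end{abstract}

\noindent\textbf{Keywords.} Risk-Aware Learning, Conditional Value-at-Risk, Stochastic Gradient Descent, Polyak-\L ojasiewicz Inequality, Minimax Rates.

\section{Introduction}

Learning under \CV{} means minimizing the average of the worst $\alpha$-fraction of the losses. The formula of \citet{RU} turns this into the minimization of an expectation $G(\theta,t)$ over the model parameter $\theta$ and a scalar threshold $t$. One can therefore run SGD on the pair $(\theta,t)$, a method known as \CV-SGD. The difficulty is that $G$ may have no curvature in $t$, however well behaved the loss is.

For convex losses, rates of order $T^{-1/2}$ are known for several stochastic methods \citep{SY,Curi,MG}, and \citet{Levy} determined the optimal dependence on $\alpha$ up to logarithms. Faster methods exist for strongly convex problems on a fixed finite dataset \citep{Mehta,GJ}. \citet{GN} obtain linear convergence from multilevel gradient estimates, assuming that the objective itself is smooth and strongly convex. Statistical rates for heavy-tailed losses are studied by \citet{Mul}.

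Our starting point is Theorem 1 of \citet{Kal}. Suppose that the loss satisfies a set-restricted Polyak-\L ojasiewicz (P\L) inequality with parameter $\mu$, that $G$ is $L$-smooth, and that the loss gradients have second moment at most $C^2$ along the iterates. With stepsizes $\beta$ for $\theta$ and $\gamma$ for $t$, that theorem bounds the expected optimality gap by
\begin{equation}\label{eq:old}
(1-2\mu\min\{\beta,\gamma\})^{T}\,(G(\theta^0,t^0)-\inf G)+\frac{\max\{\beta,\gamma\}^2}{\min\{\beta,\gamma\}}\,\frac{L(1+C^2)}{4\alpha^2\mu},
\end{equation}
\emph{provided} that every iterate satisfies the drift condition
\begin{equation}\label{eq:drift}
\PP\big(\ell(\theta^n,\xi)>t^n\big)>\alpha+2\alpha\mu(t^*-t^n)_+ .
\end{equation}
Here $\ell(\theta,\xi)$ is the loss on a fresh example and $t^*$ is an optimal threshold. \citet{Pun} observed that \eqref{eq:drift} cannot hold at the optimum. They found another region on which $G$ is P\L, but they still assume that the iterates stay in it. General results for nonsmooth weakly convex problems, such as the recent $O(1/T)$ bound of \citet{ERA}, do not close this gap, because they would need a P\L{} inequality for $G$.

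We avoid proving a P\L{} inequality for $G$ altogether. A threshold with a slightly wrong tail probability can add a large amount to $G$, but the added term has a small \emph{slope}. Its effect on the \CV{} of $\theta$ is therefore of second order. This leads to the following results, none of which assumes \eqref{eq:drift} or smoothness of $G$.
\begin{itemize}
\item With occasional resets of $t$ to an empirical quantile, \CV-SGD has noisy linear convergence (Theorem \ref{thm:main}). For Lipschitz losses the error floor is of order $\beta/\alpha$.
\item With $k$ gradient moments, stepsize halving gives the rate $\alpha^{-2/k}(\alpha T)^{-(1-1/k)}$ (Corollary \ref{cor:rate} and Proposition \ref{prop:anchor}). No learner does better (Theorem \ref{thm:minimax}). In particular, with only second moments, no algorithm satisfies \eqref{eq:old} once \eqref{eq:drift} is dropped.
\item Without resets, \CV-SGD still converges globally, with an additional transient of order $1/(\beta\gamma T^2)$ (Theorem \ref{thm:plain}). For bounded Lipschitz losses this gives $T^{-2/3}$, and no constant stepsizes do better (Theorem \ref{thm:slow}).
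\end{itemize}
We borrow the Moreau envelope potential from \citet{DD}, proximal anchoring from \citet{DG}, and stepsize halving from \citet{HK}. Re-estimating the threshold between gradient steps also appears in \citet{GN}. The main new ingredients are Lemmas \ref{lem:compare} and \ref{lem:step}, and the two lower bounds.

\section{CV@R Statistical Learning}

Examples $\xi=(x,y)$ arrive independently from an unknown law $\PP$. A parameter $\theta$ in a nonempty closed convex set $\Theta\subseteq\R^m$ incurs an integrable, jointly measurable loss $\ell(\theta,\xi)$. Fix $\alpha\in(0,1)$, and for $z=(\theta,t)\in\Theta\times\R$ put
\[
G(z)\triangleq t+\frac1\alpha\E\{(\ell(\theta,\xi)-t)_+\},\qquad
F(\theta)\triangleq\CV^\alpha[\ell(\theta,\xi)]=\min_{t\in\R}G(\theta,t).
\]
The goal is to make the excess risk $F(\theta)-F^*$ small, where $F^*\triangleq\inf_\Theta F$.

We will work with the upper quantiles $V_u(\theta)\triangleq\inf\{t:\PP(\ell(\theta,\xi)>t)\le u\}$, $u\in(0,1)$. They are nonincreasing in $u$, and $V_U(\theta)$ has the law of $\ell(\theta,\xi)$ when $U$ is uniform. Hence
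\[
G(z)=t+\frac1\alpha\int_0^1(V_u(\theta)-t)_+\,du,\qquad
F(\theta)=G(\theta,V_\alpha(\theta))=\frac1\alpha\int_0^\alpha V_u(\theta)\,du .
\]
Call $p$ a \emph{level} of $z$ if $\PP(\ell(\theta,\xi)>t)\le p\le\PP(\ell(\theta,\xi)\ge t)$. For example, $u$ is a level of $(\theta,V_u(\theta))$. If $p$ is a level of $z$, then $V_u(\theta)\ge t$ for $u<p$ and $V_u(\theta)\le t$ for $u>p$. Consequently, for every $p\in[0,1]$,
\begin{equation}\label{eq:level}
G(z)-F(\theta)\ge\frac1\alpha\int_\alpha^p(V_u(\theta)-t)\,du,\quad\text{with equality if $p$ is a level of $z$.}
\end{equation}
The integral is oriented. The function $G(\theta,\cdot)$ is convex, with subdifferential $\partial_tG(z)=\{1-p/\alpha: p\text{ is a level of }z\}$. We measure the \emph{miscalibration} of the threshold by
\[
\sigma(z)\triangleq\min\{|1-p/\alpha|: p\text{ is a level of }z\}.
\]

\section{CV@R Stochastic Gradient Descent}

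Let $\nabla\ell(\theta,\xi)$ be a measurable choice of (sub)gradient in $\theta$. Let $\A(z)\triangleq\{\xi:\ell(\theta,\xi)>t\}$, and let $\Pi$ be the Euclidean projection onto $\Theta$. With $z^n=(\theta^n,t^n)$ and $q^n\triangleq\alpha^{-1}\one_{\A(z^n)}(\xi^{n+1})$, \CV-SGD is the recursion
\begin{equation}\label{eq:sgd}
t^{n+1}=t^n-\gamma(1-q^n),\qquad
\theta^{n+1}=\Pi\big(\theta^n-\beta q^n\nabla\ell(\theta^n,\xi^{n+1})\big).
\end{equation}
Apart from the projection, this is the algorithm of \citet{Kal}. We write its mean direction and its natural norm as
\[
g(z)\triangleq\Big(\tfrac1\alpha\E\{\one_{\A(z)}\nabla\ell(\theta,\xi)\},\ 1-\tfrac1\alpha\PP(\A(z))\Big),\qquad
\|z\|^2\triangleq\|\theta\|_2^2+\frac\beta\gamma t^2 .
\]
Inner products are always Euclidean, and $1/\infty=0$.

\begin{assumption}\label{as:mom}\ttl{Moments}
There are $k\in[2,\infty]$ and $C>0$ such that, for all $\theta,\theta'\in\Theta$,
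\[
\big\|\,\|\nabla\ell(\theta,\cdot)\|_2\big\|_{L^k(\PP)}\le C,\qquad
\|\ell(\theta,\cdot)-\ell(\theta',\cdot)\|_{L^k(\PP)}\le C\|\theta-\theta'\|_2 .
\]
We write $M\triangleq C\alpha^{-1/k}$.
\end{assumption}

Among all couplings of two real random variables, the quantile coupling minimizes the $L^k$ distance \citep[Section 2]{BL}; the case $k=\infty$ follows by a limit. H\"older's inequality then gives, for every interval $I\subseteq(0,1)$,
\begin{equation}\label{eq:holder}
\int_I|V_u(\theta)-V_u(\theta')|\,du\le C|I|^{1-1/k}\|\theta-\theta'\|_2 .
\end{equation}
In particular, $F$ is $M$-Lipschitz.

\begin{assumption}\label{as:wc}\ttl{Weak Convexity}
There is $\rho>0$ such that, for all $z,z'\in\Theta\times\R$,
\[
G(z')\ge G(z)+\langle g(z),z'-z\rangle-\frac\rho2\|z'-z\|^2 .
\]
\end{assumption}

If $G$ is $L$-smooth with gradient $g$, this holds with $\rho=L\max\{1,\gamma/\beta\}$. Unlike smoothness of $G$, it can also be checked on the loss alone. Suppose that for some $\rho_0\ge0$ and all $\theta,\theta'\in\Theta$, almost surely,
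\begin{equation}\label{eq:wcloss}
\ell(\theta',\xi)\ge\ell(\theta,\xi)+\langle\nabla\ell(\theta,\xi),\theta'-\theta\rangle-\frac{\rho_0}2\|\theta'-\theta\|_2^2 .
\end{equation}
This covers convex losses ($\rho_0=0$) and $\rho_0$-smooth losses. Since $G(z')\ge t'+\alpha^{-1}\E\{\one_{\A(z)}(\ell(\theta',\xi)-t')\}$, Assumption \ref{as:wc} then holds for all stepsizes with any $\rho\ge\rho_0/\alpha$. Section \ref{sec:anchor} removes this factor $1/\alpha$.

We use stepsizes satisfying
\begin{equation}\label{eq:steps}
0<\beta\le\frac{\alpha}{8\rho},\qquad \gamma\ge\beta M^2\Big(\frac{\alpha}{\beta\rho}\Big)^{1/k}.
\end{equation}
For $k=\infty$ the second condition is $\gamma\ge\beta C^2$.

\paragraph{\CV-SGD with resets.}
Let $b\triangleq\lfloor1/(4\beta\rho)\rfloor$ and choose any $\vartheta_0\in\Theta$. Round $j=0,1,\dots$ consists of three steps.
\begin{enumerate}
\item Set $\theta^0=\vartheta_j$. Evaluate its loss on $b$ fresh examples, and let $t^0$ be the $\lceil\alpha b\rceil$-th largest value.
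\item Independently draw $\tau\in\{0,\dots,b-1\}$, giving the value $n$ probability proportional to $b-n$.
\item Run $\tau$ steps of \eqref{eq:sgd} on fresh examples, and set $\vartheta_{j+1}=\theta^\tau$.
\end{enumerate}
A round uses at most $2b$ examples. The parameter is never averaged or rolled back, so $\vartheta_J$ is the last iterate after $J$ rounds.

\section{Polyak-\L ojasiewicz Conditions}

To allow constraints and nonsmooth losses, we state the P\L{} inequality \citep{Polyak,KNS} in terms of the descent slope
\[
|\nabla f|(\theta)\triangleq\limsup_{\Theta\ni\theta'\to\theta}\frac{(f(\theta)-f(\theta'))_+}{\|\theta-\theta'\|_2}.
\]
At an interior point where $f$ is differentiable, this equals $\|\nabla f(\theta)\|_2$.

\begin{assumption}\label{as:pl}\ttl{P\L}
We have $F^*>-\infty$, and there is $\mu>0$ such that $\frac12|\nabla F|(\theta)^2\ge\mu(F(\theta)-F^*)$ on $\Theta$.
\end{assumption}

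Throughout, $\rho$ is chosen with $\rho\ge\mu$, and $\kappa\triangleq\rho/\mu$. Part (i) below shows that the set-restricted inequality of \citet{Kal}, under the regularity assumed there for nonconvex losses, implies Assumption \ref{as:pl}. It is needed at only one threshold for each $\theta$. Part (ii) covers all strongly convex losses, with or without atoms. It also covers nonconvex losses with hidden strong convexity in the sense of \citet{FHH}.

\begin{prop}\label{prop:pl}\ttl{Sufficient Conditions}
Under Assumption \ref{as:mom}, each of the following implies Assumption \ref{as:pl}.
\begin{enumerate}
\item[(i)] For each $\theta\in\Theta$, the variable $\ell(\theta,\xi)$ has no atoms, and $\ell(\cdot,\xi)$ is almost surely differentiable at $\theta$ and Lipschitz near $\theta$ with an integrable constant. Moreover, $L_\theta(\cdot)\triangleq\E\{\ell(\cdot,\xi)\mid\A(\theta,V_\alpha(\theta))\}$ satisfies
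\[
\tfrac12|\nabla L_\theta|(\theta)^2\ge\mu\big(L_\theta(\theta)-\textstyle\inf_\Theta L_\theta\big).
\]
\item[(ii)] $\ell(\theta,\xi)=h(\Psi(\theta),\xi)$, where $\Psi(\Theta)$ is convex, $h(\cdot,\xi)$ is $\mu$-strongly convex on $\Psi(\Theta)$, and $\|\Psi(\theta)-\Psi(\theta')\|_2\ge\|\theta-\theta'\|_2$ on $\Theta$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:pl}]
(i) The event $\A=\A(\theta,V_\alpha(\theta))$ has probability $\alpha$. For all $\theta'$ and $t$ we therefore have $L_\theta(\theta')=t+\alpha^{-1}\E\{\one_\A(\ell(\theta',\xi)-t)\}\le G(\theta',t)$. Thus
\[
L_\theta\le F\le G(\cdot,V_\alpha(\theta)),\quad\text{with equalities at }\theta .
\]
By dominated convergence, both outer functions are differentiable at $\theta$ with gradient $\E\{\nabla\ell(\theta,\xi)\mid\A\}$. Hence $|\nabla F|(\theta)=|\nabla L_\theta|(\theta)$. Since $\inf L_\theta\le F^*$, the inequality follows.

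(ii) Fix $\theta'\ne\theta$. Put $a=\|\Psi(\theta')-\Psi(\theta)\|_2$ and $\theta_s=\Psi^{-1}((1-s)\Psi(\theta)+s\Psi(\theta'))$, so that $\|\theta_s-\theta\|_2\le sa$. Because \CV{} is monotone, convex and translation equivariant,
\[
F(\theta)-F(\theta_s)\ge s\big[F(\theta)-F(\theta')+(1-s)\mu a^2/2\big].
\]
Letting $s\downarrow0$ gives $F(\theta)-F(\theta')\le a|\nabla F|(\theta)-\mu a^2/2\le|\nabla F|(\theta)^2/(2\mu)$.

In both cases $F^*$ is finite, because $|\nabla F|\le M$.
\end{proof}

Assumptions \ref{as:mom} and \ref{as:pl} imply $F-F^*\le M^2/(2\mu)$, so the typical $\Theta$ is bounded. We use Assumption \ref{as:pl} through the next lemma, a form of the standard decrease principle for slopes \citep{Ioffe}.

\begin{lem}\label{lem:prox}\ttl{Proximal Decrease}
Let Assumptions \ref{as:mom} and \ref{as:pl} hold. For every $\theta\in\Theta$ and $\Lambda>0$ there is $\theta'\in\Theta$ with $\|\theta'-\theta\|_2\le M/(2\Lambda)$ and
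\[
F(\theta')-F^*+\Lambda\|\theta'-\theta\|_2^2\le\Big(1-\frac{\mu}{\mu+2\Lambda}\Big)(F(\theta)-F^*).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:prox}]
The function $\varphi=\sqrt{F-F^*}$ has slope at least $\sqrt{\mu/2}$ wherever it is positive. We may assume $\varphi(\theta)>0$. Put $\varepsilon=\mu/(\mu+2\Lambda)$ and $d=\varepsilon\varphi(\theta)\sqrt{2/\mu}$, so that $d\le M/(2\Lambda)$.

For $0<c<\sqrt{\mu/2}$, minimize $\varphi+c\|\cdot-\theta\|_2$ over the compact set of points of $\Theta$ within distance $d$ of $\theta$. A minimizer at distance less than $d$ has $|\nabla\varphi|\le c$, so $\varphi$ vanishes there. A minimizer at distance $d$ has $\varphi\le\varphi(\theta)-cd$. Letting $c\uparrow\sqrt{\mu/2}$, we obtain $\theta'$ within distance $d$ such that $\varphi(\theta')\le(1-\varepsilon)\varphi(\theta)$. It remains to note that $(1-\varepsilon)^2+2\Lambda\varepsilon^2/\mu=1-\varepsilon$.
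\end{proof}

\section{Convergence of CV@R-SGD}

Assumptions \ref{as:mom}--\ref{as:pl} and condition \eqref{eq:steps} are in force in this section. Define
\[
K\triangleq\sqrt{\gamma/\beta},\qquad \delta\triangleq\sqrt{\beta\rho/\alpha},\qquad \nu\triangleq\gamma/\alpha=K^2\delta^2/\rho .
\]
Then $\|z\|^2=\|\theta\|_2^2+t^2/K^2$, and \eqref{eq:steps} says that $\delta^2\le1/8$ and $C\le K(\alpha\delta)^{1/k}$. For all events $\B$, intervals $I\subseteq(0,1)$ and $\theta,\theta'\in\Theta$, it follows that
\begin{align}
\E\{\one_\B\|\nabla\ell(\theta,\xi)\|_2^2\}&\le K^2(\alpha+\PP(\B)),\label{eq:P1}\\
\int_I|V_u(\theta)-V_u(\theta')|\,du&\le K\max\{|I|,\alpha\delta\}\,\|\theta-\theta'\|_2,\label{eq:P2}\\
\PP\big(|\ell(\theta,\xi)-\ell(\theta',\xi)|>K\|\theta-\theta'\|_2\big)&\le\alpha\delta .\label{eq:P3}
\end{align}
Indeed, H\"older's inequality bounds the left side of \eqref{eq:P1} by $C^2\PP(\B)^{1-2/k}\le K^2\alpha^{2/k}\PP(\B)^{1-2/k}$. Inequality \eqref{eq:P2} follows from \eqref{eq:holder}, and \eqref{eq:P3} is Markov's inequality.

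The first lemma converts differences of $G$ into differences of $F$. It also shows that a well calibrated threshold can follow $\theta$ over a short distance, even when the exact quantile $V_\alpha(\theta)$ is far away.

\begin{lem}\label{lem:compare}\ttl{Comparison and Transport}
Let $z=(\theta,t)\in\Theta\times\R$ and $\theta'\in\Theta$.
\begin{enumerate}
\item[(a)] If $z'=(\theta',t')$ and $s\ge\max\{\sigma(z'),\delta\}$, then
\[
F(\theta)-F(\theta')\le G(z)-G(z')+\sqrt2\,Ks\,\|z-z'\| .
\]
\item[(b)] There is $t'$ with $|t'-t|\le K\|\theta'-\theta\|_2$ and $\sigma(\theta',t')\le\sigma(z)+\delta$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
(a) Let $p$ be a level of $z'$ with $|p-\alpha|\le\alpha s$. Apply \eqref{eq:level} with this $p$ at both points, and then use \eqref{eq:P2}:
\begin{align*}
[G(z)-F(\theta)]-[G(z')-F(\theta')]&\ge\frac1\alpha\int_\alpha^p\big(V_u(\theta)-V_u(\theta')-t+t'\big)\,du\\
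&\ge-s\big(K\|\theta-\theta'\|_2+|t-t'|\big)\ge-\sqrt2\,Ks\|z-z'\| .
\end{align*}

(b) Let $p$ be a level of $z$ attaining $\sigma(z)$, and put $w=K\|\theta'-\theta\|_2$. Take for $t'$ the point of $[t-w,t+w]$ nearest to $V_\alpha(\theta')$. If $t'=V_\alpha(\theta')$, then $\sigma(\theta',t')=0$. If $t'=t+w<V_\alpha(\theta')$, then \eqref{eq:P3} gives
\[
\alpha<\PP(\ell(\theta',\xi)>t')\le\PP(\ell(\theta,\xi)>t)+\alpha\delta\le p+\alpha\delta .
\]
If $t'=t-w>V_\alpha(\theta')$, it gives
\[
\alpha\ge\PP(\ell(\theta',\xi)\ge t')\ge\PP(\ell(\theta,\xi)\ge t)-\alpha\delta\ge p-\alpha\delta .
\]
In both cases $(\theta',t')$ has a level within $\alpha(\sigma(z)+\delta)$ of $\alpha$.
\end{proof}

When the threshold is too low, the stochastic gradient has second moment of order $1/\alpha^2$. In that situation the threshold also drifts upward quickly. We make these two effects cancel by measuring distances from the \emph{shifted} point $\bar z\triangleq(\theta,t-\nu)$. Since $\|z-\bar z\|^2=\nu\delta^2/\rho\le\nu/(8\rho)$, for every $z'$ we have
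\begin{equation}\label{eq:shift}
\rho\|z-z'\|^2\le2\rho\|\bar z-z'\|^2+\frac\nu4,\qquad
\rho\|\bar z-z'\|^2\le2\rho\|z-z'\|^2+\frac\nu4 .
\end{equation}
Let $\E_n$ denote expectation given the history up to $z^n$.

\begin{lem}\label{lem:step}\ttl{One Step}
For every $z'\in\Theta\times\R$ determined by the history up to $z^n$,
\[
\E_n\|\bar z^{n+1}-z'\|^2\le\|\bar z^n-z'\|^2-2\beta\Big[G(z^n)-G(z')-\frac\rho2\|z^n-z'\|^2-2\nu\Big].
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $r=\E_nq^n$. Drop the projection, which is nonexpansive, and expand the square. The linear terms have conditional mean
\[
-2\beta\langle g(z^n),\bar z^n-z'\rangle=-2\beta\langle g(z^n),z^n-z'\rangle+2\beta\nu(1-r).
\]
By \eqref{eq:P1}, $\E_n\|q^n\nabla\ell(\theta^n,\xi^{n+1})\|_2^2\le K^2(1+r)/\alpha$. Also, $\E_n(1-q^n)^2=1-2r+r/\alpha\le(1+r)/\alpha$. So the quadratic terms have conditional mean at most
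\[
2\beta^2K^2(1+r)/\alpha=2\beta\nu(1+r).
\]
The two terms containing $\nu$ add up to $4\beta\nu$. Assumption \ref{as:wc} completes the proof.
\end{proof}

Next we show that one round does as well as a proximal step on $F$ itself, up to noise.

\begin{lem}\label{lem:round}\ttl{One Round}
Conditionally on $\vartheta_j$, for every $\theta'\in\Theta$,
\[
\E F(\vartheta_{j+1})\le F(\theta')+32\rho\|\theta'-\vartheta_j\|_2^2+40\nu .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:round}]
We have $1/(8\beta\rho)\le b\le1/(4\beta\rho)$, and so $\alpha b\ge1/(8\delta^2)\ge1$.

Represent the $b$ losses used for the reset as $V_{U_1}(\theta^0),\dots,V_{U_b}(\theta^0)$, with independent uniform $U_1,\dots,U_b$. With $i=\lceil\alpha b\rceil$, the $i$-th smallest value $U_{(i)}$ is a level of $z^0$. It has the $\mathrm{Beta}(i,b+1-i)$ law. Its mean $i/(b+1)$ is within $1/b$ of $\alpha$, and its variance is at most $i/b^2\le2\alpha/b$. Hence
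\[
\E\,\sigma(z^0)^2\le\frac2{\alpha b}+\frac1{(\alpha b)^2}\le24\delta^2 .
\]
Put $s=\sigma(z^0)+\delta$. Then $\E s^2\le(\sqrt{24}+1)^2\delta^2\le35\delta^2$.

Now condition on $t^0$, and let $d=\|\theta'-\theta^0\|_2$. Lemma \ref{lem:compare}(b) provides $z'=(\theta',t')$ with $\|z^0-z'\|^2\le2d^2$ and $\sigma(z')\le s$. By Lemma \ref{lem:compare}(a) and Young's inequality,
\[
G(z^n)-G(z')\ge F(\theta^n)-F(\theta')-\frac\rho2\|z^n-z'\|^2-\frac{\nu s^2}{\delta^2}.
\]
For the analysis, continue the recursion for all $b$ steps, and write $Q_n=\|\bar z^n-z'\|^2$. Lemma \ref{lem:step} and \eqref{eq:shift} give
\[
\E_nQ_{n+1}\le(1+4\beta\rho)Q_n-2\beta\Big[F(\theta^n)-F(\theta')-\nu\Big(\frac94+\frac{s^2}{\delta^2}\Big)\Big].
\]
Multiply by $b-n$, take expectations, and sum over $0\le n<b$. The terms in $Q_n$ telescope, because $(b-n)(1+4\beta\rho)\le b-n+1$. The weights sum to $b(b+1)/2$, so
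\[
\E\{F(\theta^\tau)\mid t^0\}-F(\theta')\le\frac{Q_0}{\beta b}+\nu\Big(\frac94+\frac{s^2}{\delta^2}\Big).
\]
By \eqref{eq:shift}, $Q_0/(\beta b)\le8\rho Q_0\le32\rho d^2+2\nu$. Average over $t^0$, and use $2+\frac94+35\le40$.
\end{proof}

Our main result follows.

\begin{thm}\label{thm:main}\ttl{Linear Convergence with Resets}
Let Assumptions \ref{as:mom}--\ref{as:pl} hold, and let the stepsizes satisfy \eqref{eq:steps}. From any $\vartheta_0\in\Theta$, after $J$ rounds, which use at most $T=2bJ$ examples, \CV-SGD with resets satisfies
\begin{equation}\label{eq:main}
\boxed{\ \E\{F(\vartheta_J)-F^*\}\le e^{-\mu\beta T/34}\,(F(\vartheta_0)-F^*)+2680\,\frac{\kappa\gamma}{\alpha}.\ }
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Lemma \ref{lem:round}, use the point $\theta'$ given by Lemma \ref{lem:prox} for $\theta=\vartheta_j$ and $\Lambda=33\rho$. Since $\mu+66\rho\le67\rho$, the gaps $Y_j=F(\vartheta_j)-F^*$ satisfy
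\begin{equation}\label{eq:rec}
\E\{Y_{j+1}\mid\vartheta_j\}\le\Big(1-\frac1{67\kappa}\Big)Y_j+40\nu .
\end{equation}
Therefore $\E Y_J\le e^{-J/(67\kappa)}Y_0+2680\kappa\nu$. Finally, $J=T/(2b)\ge2\beta\rho T$.
\end{proof}

\begin{cor}\label{cor:rate}\ttl{Rate with Stepsize Halving}
Let Assumptions \ref{as:mom}--\ref{as:pl} hold with a $\rho$ that is valid for all stepsizes, as is the case under \eqref{eq:wcloss}. For each $T\ge1$, \CV-SGD with resets and the stepsize schedule given below uses at most $T$ examples and returns $\hat\theta$ with
\[
\E\{F(\hat\theta)-F^*\}\le c\,\frac{C^2}{\mu\,\alpha^{2/k}}\Big(\frac{\kappa}{\alpha T}\Big)^{1-1/k},
\]
where $c$ is a universal constant.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
In stage $s=1,\dots,S$, run $\lceil134\kappa\rceil$ rounds with $b=2^s\lceil1/\alpha\rceil$, $\beta=1/(4\rho b)$, and the smallest $\gamma$ allowed by \eqref{eq:steps}. In this stage $\kappa\nu\le(M^2/\mu)2^{-s(1-1/k)}$. By \eqref{eq:rec}, the expected gap $e_s$ after stage $s$ satisfies
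\[
e_s\le\tfrac14e_{s-1}+2680(M^2/\mu)2^{-s(1-1/k)},\qquad e_0\le M^2/(2\mu).
\]
By induction, $e_S\le5360(M^2/\mu)2^{-S(1-1/k)}$. The $S$ stages use at most $1080\kappa2^S/\alpha$ examples. Take the largest $S\ge1$ for which this is at most $T$, or $S=0$ if there is none. Then $2^{-S}\le2160\kappa/(\alpha T)$.
\end{proof}

Three remarks relate Theorem \ref{thm:main} to the earlier bound \eqref{eq:old}.

First, \eqref{eq:main} holds for every horizon, whereas \eqref{eq:drift} restricts the horizon. Suppose that $\ell\le\ell_{\max}$ and that \eqref{eq:drift} holds almost surely for all $n\le T$. With positive probability, each of the first $T$ steps raises the threshold by $\gamma(1-\alpha)/\alpha$. Since \eqref{eq:drift} forces $t^T<\ell_{\max}$, we get $\gamma T<\alpha(\ell_{\max}-t^0)/(1-\alpha)$. The contraction factor in \eqref{eq:old} therefore stays bounded away from zero as the stepsizes shrink.

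Second, if $G$ is $L$-smooth with $L\ge\mu$, we may take $\rho=L\max\{1,\gamma/\beta\}$. The floor in \eqref{eq:main} is then at most a universal multiple of $\frac{\max\{\beta,\gamma\}^2}{\min\{\beta,\gamma\}}\frac{L}{\alpha\mu}$. For stepsizes satisfying \eqref{eq:steps}, this saves a factor of order $1/\alpha$ over \eqref{eq:old}.

Third, the theorem can be localized. The proof of \eqref{eq:rec} uses the P\L{} inequality only at points where $F\le F(\vartheta_j)$. Suppose it holds only on $\{F-F^*\le H\}$, and let $\zeta$ be the first $j$ with $Y_j>H$. Applying \eqref{eq:rec} on $\{\zeta>j\}$ shows that the right side of \eqref{eq:main} bounds $\E\{Y_J\one_{\zeta>J}\}$. It also gives $\E Y_{J\wedge\zeta}\le Y_0+40J\nu$, so $\zeta\le J$ has probability at most $(Y_0+40J\nu)/H$. This covers unconstrained P\L{} problems with bounded sublevel sets: take for $\Theta$ a ball containing the sublevel set in its interior.

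We now turn to recursion \eqref{eq:sgd} without resets. Here the threshold must calibrate itself. We track its progress through the proximal gap
\[
\Gamma(z)\triangleq\sup_{z'\in\Theta\times\R}\big\{G(z)-G(z')-2\rho\|z-z'\|^2\big\}\ \in[0,\,G(z)-F^*].
\]
The next lemma bounds the excess of $G$ only through $\sqrt\Gamma$, but it bounds the excess of $F$ \emph{linearly} in $\Gamma$.

\begin{lem}\label{lem:gap}\ttl{Proximal Gap Bounds}
For every $z=(\theta,t)\in\Theta\times\R$,
\begin{align}
G(z)-\Gamma(z)&\le F(\theta)+|t-V_\alpha(\theta)|\sqrt{8\rho\Gamma(z)}/K,\label{eq:gapG}\\
F(\theta)-F^*&\le19\kappa\,(12\Gamma(z)+\nu).\label{eq:gapF}
\end{align}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Write $\Gamma=\Gamma(z)$. Let $\hat t$ minimize $G(\theta,\cdot)+2\rho(\cdot-t)^2/K^2$, and put $\hat z=(\theta,\hat t)$ and $a=|t-\hat t|/K$. Then $v=4\rho(t-\hat t)/K^2$ belongs to $\partial_tG(\hat z)$. Hence $\sigma(\hat z)\le|v|$ and $G(z)\ge G(\hat z)+4\rho a^2$. It follows that
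\[
2\rho a^2\le\Gamma,\qquad K^2v^2=16\rho^2a^2\le8\rho\Gamma .
\]
Convexity in $t$ also gives
\[
F(\theta)\ge G(\hat z)+v(V_\alpha(\theta)-\hat t)=G(\hat z)+4\rho a^2+v(V_\alpha(\theta)-t).
\]
Since $G(z)-\Gamma\le G(\hat z)+2\rho a^2$, this proves \eqref{eq:gapG}.

Now fix $\theta'\in\Theta$, and put $d=\|\theta'-\theta\|_2$ and $s=|v|+\delta$. Lemma \ref{lem:compare}(b), applied at $\hat z$, gives $z'=(\theta',t')$ with $\sigma(z')\le s$ and $\|z-z'\|^2\le d^2+(a+d)^2\le3d^2+2a^2$. By Lemma \ref{lem:compare}(a), the definition of $\Gamma$, and Young's inequality,
\[
F(\theta)-F(\theta')\le\Gamma+3\rho\|z-z'\|^2+\frac{K^2s^2}{2\rho}
\le\Gamma+(9\rho d^2+3\Gamma)+(8\Gamma+\nu).
\]
Choosing $\theta'$ by Lemma \ref{lem:prox} with $\Lambda=9\rho$ proves \eqref{eq:gapF}.
\end{proof}

\begin{thm}\label{thm:plain}\ttl{Convergence without Resets}
Let Assumptions \ref{as:mom}--\ref{as:pl} and \eqref{eq:steps} hold. Run \eqref{eq:sgd} from any $z^0\in\Theta\times\R$ for $T=3N$ steps, where $\mu\beta N\ge114$. Let $D^2\ge\max_{n<T}\E(t^n-V_\alpha(\theta^n))^2$. Then
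\[
\boxed{\ \frac1N\sum_{n=2N}^{3N-1}\E\{F(\theta^n)-F^*\}\le e^{-\mu\beta N/228}\,(G(z^0)-F^*)+3192\,\frac{\kappa\gamma}\alpha+\frac{912\,D^2}{\mu\beta\gamma N^2}.\ }
\]
If $t^0$ and all loss values lie in an interval of length $D_0$, one may take $D=D_0+\gamma/\alpha$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
Let $\Phi(w)=\min_{z'\in\Theta\times\R}\{G(z')+\rho\|w-z'\|^2\}$, which is at least $F^*$. By \eqref{eq:shift},
\begin{equation}\label{eq:phi}
\Phi(\bar z)\le G(z)-\Gamma(z)+\nu/4 .
\end{equation}
Put $\eta=2\beta\rho\le1/4$. Apply Lemma \ref{lem:step} with $z'$ attaining $\Phi(\bar z^n)$, and then use \eqref{eq:shift} and \eqref{eq:phi}:
\[
\E_n\Phi(\bar z^{n+1})\le\Phi(\bar z^n)-\eta\big[G(z^n)-\Phi(\bar z^n)-\tfrac{17}8\nu\big]\le\Phi(\bar z^n)-\eta\big[\Gamma(z^n)-3\nu\big].
\]
Set $e_n=\E\Phi(\bar z^n)-F^*$, $\Gamma_n=\E\Gamma(z^n)$, $A=228\kappa$ and $B=D\sqrt{8\rho}/K$. The last display gives the first inequality below. The second follows from \eqref{eq:phi}, Lemma \ref{lem:gap} and Cauchy--Schwarz:
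\begin{equation}\label{eq:two}
e_{n+1}\le e_n-\eta(\Gamma_n-3\nu),\qquad e_n\le A(\Gamma_n+\nu)+B\sqrt{\Gamma_n}.
\end{equation}
For any $\lambda\ge2A$, the second inequality implies $e_n\le\lambda\Gamma_n+\lambda\nu/2+B^2/(2\lambda)$. Therefore
\begin{equation}\label{eq:lam}
e_{n+1}\le\Big(1-\frac\eta\lambda\Big)e_n+4\eta\nu+\frac{\eta B^2}{2\lambda^2}.
\end{equation}

For $n<N$, use \eqref{eq:lam} with $\lambda=\lambda_0\triangleq2A$. Since $e_0\le G(z^0)-F^*+\nu/4$, we get
\[
e_N\le\omega+4\lambda_0\nu+B^2/\lambda_0,\qquad\text{where }\omega\triangleq e^{-\eta N/(2A)}(G(z^0)-F^*).
\]

For $n=N+i$ with $0\le i<N$, use $\lambda=\lambda_i\triangleq2A+\eta i/2$. Because $\lambda_i^{-1}(1-\eta/(2\lambda_i))\le\lambda_{i+1}^{-1}$, induction gives $e_{N+i}\le\omega+4\lambda_i\nu+B^2/\lambda_i$ for $0\le i\le N$. The hypothesis $\mu\beta N\ge114$ means that $\eta N\ge A$. Hence
\[
e_{2N}\le\omega+10\eta N\nu+2B^2/(\eta N).
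\]

Finally, sum the first inequality in \eqref{eq:two} over $2N\le n<3N$. The average of $\Gamma_n$ over this range is at most $e_{2N}/(\eta N)+3\nu$. By \eqref{eq:gapF}, the average excess risk is at most
\[
\omega+14A\nu+\frac{2AB^2}{(\eta N)^2},
\]
which is the stated bound.

For the last assertion, note that the threshold rises only from below a loss value, and by at most $\gamma/\alpha$. It falls only from at or above a loss value, and by $\gamma$. So it stays within $\gamma/\alpha$ of the given interval.
\end{proof}

Theorem \ref{thm:plain} bounds the excess risk of an iterate drawn uniformly from the last third of the run. Consider a bounded loss satisfying \eqref{eq:wcloss}, fix the problem constants, and take the smallest $\gamma$ allowed by \eqref{eq:steps}. For $k>2$, the choice $\beta\asymp T^{-2/(3-2/k)}$ gives excess risk
\[
O\big(T^{-(2-2/k)/(3-2/k)}\big),\qquad\text{which is }O(T^{-2/3})\text{ for }k=\infty .
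\]
For $k=2$, the choice $\beta=228\log N/(\mu N)$ gives $O(\sqrt{\log T/T})$.

\section{Enforcing Convexity}\label{sec:anchor}

For a nonconvex loss satisfying \eqref{eq:wcloss}, the modulus $\rho=\rho_0/\alpha$ hides a factor $1/\alpha$ inside $\kappa$. A proximal term removes it. Put $\rho=\max\{\rho_0,\mu\}$, and let $(\beta,\gamma)$ satisfy \eqref{eq:steps}. In the \emph{anchored} method, round $j$ is run with stepsizes $(\beta,4\gamma)$ on the loss and domain
\[
\tilde\ell(\theta,\xi)=\ell(\theta,\xi)+\frac\rho2\|\theta-\vartheta_j\|_2^2,\qquad
\tilde\Theta=\{\theta\in\Theta:\|\theta-\vartheta_j\|_2\le M/\rho\}.
\]

\begin{prop}\label{prop:anchor}\ttl{Anchored Rounds}
Under Assumptions \ref{as:mom} and \ref{as:pl} and condition \eqref{eq:wcloss}, the anchored method satisfies the bounds of Theorem \ref{thm:main} and Corollary \ref{cor:rate} with $\kappa=\max\{1,\rho_0/\mu\}$. The constants $2680$ and $c$ are multiplied by four.
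\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:anchor}]
The loss $\tilde\ell$ satisfies \eqref{eq:wcloss} with modulus zero, so it satisfies Assumption \ref{as:wc} with the chosen $\rho$. On $\tilde\Theta$ the added term has gradient norm at most $M\le K$. It does not depend on $\xi$, so it shifts all quantiles equally. Hence $\tilde\ell$ satisfies \eqref{eq:P1}--\eqref{eq:P3} with $2K=\sqrt{4\gamma/\beta}$ in place of $K$.

Lemmas \ref{lem:compare}--\ref{lem:round} use the moment assumption only through these three inequalities, and they do not use Assumption \ref{as:pl}. The \CV{} of $\tilde\ell$ is $F+\frac\rho2\|\cdot-\vartheta_j\|_2^2\ge F$. Lemma \ref{lem:round} therefore gives
\[
\E\{F(\vartheta_{j+1})\mid\vartheta_j\}\le F(\theta')+33\rho\|\theta'-\vartheta_j\|_2^2+160\gamma/\alpha\qquad\text{for all }\theta'\in\tilde\Theta .
\]
The point provided by Lemma \ref{lem:prox} for $\Lambda=33\rho$ lies in $\tilde\Theta$. So \eqref{eq:rec} holds with $160$ in place of $40$, and both proofs continue as before.
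\end{proof}

For smooth Lipschitz nonconvex losses with $\rho_0\ge\mu$, the resulting rate is $O(\rho_0C^2/(\mu^2\alpha T))$.

\section{Two Simple Hard Examples}

Both examples use strongly convex quadratic losses. Assumptions \ref{as:wc} and \ref{as:pl} therefore hold with $\rho=\mu$, for all stepsizes. The first example matches Corollary \ref{cor:rate} at $\kappa=1$ up to a universal constant. Its proof uses Le Cam's two-point method \citep[Chapter 2]{Tsy}.

\begin{thm}\label{thm:minimax}\ttl{Minimax Lower Bound}
Let $k\in[2,\infty]$, $\alpha\le1/2$, $C,\mu>0$ and $T\ge\alpha^{-1-2/(k-1)}$. There are an interval $\Theta$, a $\mu$-strongly convex quadratic loss, and laws $\PP_0,\PP_1$ satisfying Assumption \ref{as:mom}, such that every possibly randomized estimator $\hat\theta$ based on $T$ examples obeys
\[
\max_{i\in\{0,1\}}\E_{\PP_i}\{F_i(\hat\theta)-F_i^*\}\ge\frac{C^2}{1024\,\mu\,\alpha^{2/k}}\Big(\frac1{\alpha T}\Big)^{1-1/k}.
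\]
Here $F_i$ is the \CV{} under $\PP_i$. Under both laws the loss has no atoms and is bounded independently of $T$, and $G$ is $(1+\mu+C^2)/\alpha$-smooth.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Put
\[
\varepsilon=\frac1{4\sqrt{\alpha T}},\qquad U=\frac C2(\alpha\varepsilon)^{-1/k},\qquad R=\frac{\varepsilon U}\mu,\qquad H=2+\frac{M^2}{4\mu},\qquad\Theta=[0,R].
\]
The condition on $T$ gives $\varepsilon\le\alpha^{1/(k-1)}/4$, and hence $\mu R\le C/2$. Also, $UR=M^2\varepsilon^{1-2/k}/(4\mu)\le H-2$.

An example consists of a type and an independent variable $W$ that is uniform on $[0,1]$. Its loss is $\mu\theta^2/2+W$ plus a term that depends on the type:
\[
\begin{array}{l|ccc}
\text{type}&\text{high}&\text{middle}&\text{low}\\\hline
\text{added term}&2H&H-U\theta&0\\
\text{probability under }\PP_0&\alpha&\alpha\varepsilon&1-\alpha-\alpha\varepsilon\\
\text{probability under }\PP_1&\alpha-\alpha\varepsilon&\alpha\varepsilon&1-\alpha
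\end{array}
\]
The gradient has $L^k$ norm at most $\mu R+U(\alpha\varepsilon)^{1/k}\le C$, which gives Assumption \ref{as:mom}. The loss has no atoms and is bounded independently of $T$. The function $v\mapsto\E(v+W)_+$ has a $1$-Lipschitz derivative with values in $[0,1]$. The chain rule then bounds the Hessian of $G$ by $(\mu+C^2+1)/\alpha$ almost everywhere, which gives the stated smoothness.

The losses of the three types are strictly ordered throughout $\Theta$. The worst $\alpha$-fraction consists of the high type under $\PP_0$, and of the high and middle types under $\PP_1$. Thus
\[
F_0(\theta)-F_0^*=\frac\mu2\theta^2,\qquad F_1(\theta)-F_1^*=\frac\mu2(\theta-R)^2,
\]
and these two gaps always sum to at least $\mu R^2/4$. Since $1-\alpha-\alpha\varepsilon\ge3/8$,
\[
\mathrm{KL}(\PP_1\|\PP_0)\le\chi^2(\PP_1\|\PP_0)=\alpha\varepsilon^2+\frac{(\alpha\varepsilon)^2}{1-\alpha-\alpha\varepsilon}\le\frac73\alpha\varepsilon^2\le\frac1{2T}.
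\]
By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. The two expected gaps therefore sum to at least $\mu R^2/8$. The larger is at least $\mu R^2/16=M^2\varepsilon^{2-2/k}/(64\mu)$, which implies the claim.
\end{proof}

With $\beta=\gamma=\log T/(\mu T)$, the bound \eqref{eq:old} is $O(\log T/T)$. For $k=2$, Theorem \ref{thm:minimax} gives a lower bound of order $T^{-1/2}$ on problems with smooth $G$, no atoms and bounded second moments. So \eqref{eq:drift} cannot simply be deleted while keeping \eqref{eq:old}. It also follows that, for $k=2$ and bounded losses, \CV-SGD without resets has the optimal dependence on $T$ up to a factor $\sqrt{\log T}$.

The second example shows that for Lipschitz losses, resets change the rate.

\begin{thm}\label{thm:slow}\ttl{The Exponent $2/3$ is Exact without Resets}
Let $\alpha=1/2$, and let $T$ exceed a universal constant. There are a domain $\Theta\subset\R^2$, a $1$-strongly convex quadratic loss, a starting point, and two laws with the following properties. Both laws satisfy Assumption \ref{as:mom} with $k=\infty$ and $C=3$. All loss values and $t^0$ lie in $[-8,13]$. For every $\beta,\gamma>0$, under one of the two laws, recursion \eqref{eq:sgd} satisfies
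\[
\E\{F(\theta^n)-F^*\}\ge\frac{T^{-2/3}}{144}\qquad\text{for all }0\le n\le T .
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Let $a=T^{-2/3}$, $\Theta=[0,a]\times[-1,1]$, $\theta^0=(a/2,0)$ and $t^0=-3a$. For an example $\xi=(x,y)\in\R^2\times\R$, let
\[
\ell(\theta,\xi)=\tfrac12\|\theta\|_2^2+\langle x,\theta\rangle+y .
\]
The bounds on gradients and loss values are immediate for the two laws below.

\emph{Case $\gamma\ge6a$.} Let $y=0$ and $x=(-a/2\pm1,0)$, with equally likely signs. Then $F(\theta)=\frac12\|\theta\|_2^2+(1-a/2)\theta_1\ge\theta_1/2$ and $F^*=0$. The coordinate $\theta_2^n$ stays at zero, so every observed loss lies in $[-2a,2a]$. The threshold therefore alternates deterministically between $-3a$ and $-3a+\gamma\ge3a$. On every other step, $\theta_1$ is replaced by the projection onto $[0,a]$ of
\[
\theta_1-2\beta(\theta_1-a/2\pm1).
\]
These dynamics are symmetric about $a/2$. Hence $\E\theta_1^n=a/2$, and the excess risk is at least $a/4$.

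\emph{Case $\gamma<6a$.} Let $\varepsilon=T^{-1/3}/12$, and let
\[
(x,y)=\begin{cases}((0,2\varepsilon),\,11)&\text{with probability }1/2,\\ ((0,-1),\,6)&\text{with probability }\varepsilon,\\ ((0,0),\,-6)&\text{otherwise.}\end{cases}
\]
The three losses lie in $[9,13]$, $[4,8]$ and $[-8,-4]$, respectively. So $F$ equals the first loss, and $F(\theta)-F^*\ge f(\theta)\triangleq\frac12(\theta_2+2\varepsilon)^2$. Note that $0\le f\le1$ on $\Theta$.

Consider an auxiliary recursion $(\tilde\theta^n,\tilde t^n)$, driven by the same examples, that uses $q^n=2$ on the first two types and $q^n=0$ on the third. It agrees with \eqref{eq:sgd} as long as $|\tilde t^n|<4$. The increments of $\tilde t^n$ are independent, equal to $\pm\gamma$, and have mean $2\gamma\varepsilon\le1/T$. By Hoeffding's maximal inequality, $|\tilde t^n|\le3a+2<4$ for all $n\le T$, except with probability
\[
2e^{-1/(2\gamma^2T)}\le2e^{-T^{1/3}/72}.
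\]

We claim that $\E f(\tilde\theta^n)\ge2\varepsilon^2$ for all $n$. Suppose first that $2\beta\le1$. Each update of $\tilde\theta_2$ is then a convex combination of $\tilde\theta_2$ and $-x_2$, so the projection is inactive in this coordinate. Since $\E\{q^nx_2^{n+1}\}=0$, we have $\E\tilde\theta_2^n=0$, and Jensen's inequality gives the claim. Suppose now that $2\beta>1$. An example of the second type then sends $\tilde\theta_2$ to $1$, so $\E f(\tilde\theta^n)\ge\varepsilon/2\ge2\varepsilon^2$ for $n\ge1$. Also, $f(\theta^0)=2\varepsilon^2$.

It follows that, for large $T$ and all $n\le T$,
\[
\E f(\theta^n)\ge2\varepsilon^2-2e^{-T^{1/3}/72}\ge\varepsilon^2=T^{-2/3}/144 .\qedhere
\]
\end{proof}

\section{Conclusion}

Under a P\L{} condition, sequential \CV{} learning needs neither a drift condition on the iterates nor a smooth variational objective. Quantile resets give noisy linear convergence and the optimal dependence on $T$ and $\alpha$ for every moment order $k\ge2$. Without resets, constant-stepsize \CV-SGD still converges globally, and its exact worst-case exponent for bounded Lipschitz losses is $2/3$.

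Our guarantees concern the excess \CV{} of the learned parameter, not the gap in $G$, and they assume moment bounds throughout $\Theta$. We have not optimized the numerical constants or proved that the dependence on $\kappa$ is optimal. Two questions remain open for the method without resets: a bound for its last iterate, and its exact exponent for $2<k<\infty$.

\end{document}
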